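\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\nd}{\mathrm{nd}}

\title{Room for Two: A Short Proof of the Extrinsic Ceiling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    When players learn by copying their more successful peers, an action which
    always earns less than its rival should be the rarer of the two. Foster,
    Knight and Krapohl made this precise for heterogeneous populations with two
    actions. If defectors outperform cooperators in every state, then a purely
    extrinsic, neutrally monotone population dynamic with action-invariant
    mutation has, in its unique steady state, a mean proportion of cooperators
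    of at most one half. In this paper we give a short and elementary proof of
    their theorem under the same hypotheses. We show that two copies of the
    population can be run side by side so that no player ever cooperates in
    both. As the copies have the same steady state, no player cooperates more
    than half of the time. The only outside fact used is that a finite Markov
    chain has a stationary distribution.
\end{abstract}

\section{Introduction}

A basic question about a population subject to selection and mutation is which
of two actions is the more common in the long run. For identical players in a
\(2\times2\) game, a criterion was obtained for rare mutation
in~\cite{kandori1993} and for weak selection in~\cite{nowak2004}. Antal, Nowak
and Traulsen~\cite{antal2009} extended it to all mutation rates and selection
intensities for a class of birth-death processes. They compare each state with
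its mirror image, in which the two actions are exchanged, by means of the product
formula for the steady state. In a heterogeneous population it matters who
cooperates as well as how many do, and that formula is no longer available.

Foster, Knight and Krapohl~\cite{foster2026} treat heterogeneous populations
under \emph{purely extrinsic}, \emph{neutrally monotone} dynamics, a class which
contains the Moran process~\cite{moran1958} and Fermi imitation
dynamics~\cite{szabo1998}. Their Extrinsic Ceiling
theorem~\cite[Theorem~4]{foster2026} concerns two-action games in which defectors
outperform cooperators in every state. It says that, under action-invariant
mutation, the mean proportion \(p_C\) of cooperators in the steady state is at
most \(\frac12\).

Their proof compares the population with a neutral one, in which all payoffs are
equal. It establishes stochastic domination between the one-step distributions,
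obtains a coupling at each step from Strassen's
theorem~\cite{strassen1965,kamae1977}, passes to the limit using the ergodicity
of both chains, and evaluates the neutral limit by symmetry. Strassen's theorem
can be avoided in a standard way, by applying powers of the neutral transition
matrix to an increasing function (see~\cite{daley1968}
and~\cite[Chapter~5]{muller2002}). That variant still needs a comparison for
general increasing functions on the state space, an induction on time, and the
long-run behaviour of the neutral chain.

Our contribution is a proof which needs none of these. First, we show that if two
states have no cooperator in common, then a player's probabilities of cooperating
after one step from each of them add up to at most one. Second, we use these two
numbers as the probabilities of mutually exclusive outcomes, and so run two
copies of the population which never have a cooperator in common. This gives
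\(2p_C\leq1\).

Both steps draw on earlier ideas. The three observations behind the inequality
are one-player versions of the three steps in~\cite{foster2026}. Updating a pair
of configurations one site at a time, and then taking a stationary distribution
of the pair, is Holley's method~\cite{holley1974}; see~\cite{georgii2001} for a
discrete-time account and~\cite[Section~III.1]{liggett1985} for the related basic
coupling of spin systems. Our construction amounts to applying this method to the
population and its own mirror image, rather than to the population and a neutral
one. We carry it out in full, and assume no result from these works.

Section~\ref{sec:model} sets out the population model.
Section~\ref{sec:extrinsic} recalls the two definitions required, proves the
theorem, and illustrates the key inequality in the public goods game.
Section~\ref{sec:conclusion} concludes.

\section{The heterogeneous population model}
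\label{sec:model}

We work with the two-action case of the model in~\cite{foster2026}, which builds
on~\cite{couto2022,couto2023}.

\subsection{The state space}

Each of \(N\) players either cooperates (\(C\)) or defects (\(D\)), so that a
state is a tuple \(\ba=(a_1,\ldots,a_N)\) in \(S=\{C,D\}^N\). Player \(i\)
receives the payoff \(\pi_i(\ba)\in\mathbb{R}\), and the functions \(\pi_i\) may
all be different. We write \(\ba^i\) for the state reached from \(\ba\) when
player \(i\) alone switches action, and \(\sigma\ba\) for the state reached when
every player switches. We write \(\ba\leq\bb\) if every cooperator in \(\ba\)
also cooperates in \(\bb\).

Two states \(\ba\) and \(\bb\) are \emph{disjoint} if no player cooperates in
both. This is the same as \(\bb\leq\sigma\ba\).

\subsection{Population dynamics and mutation}

A population dynamic is a rule which turns the payoffs into a transition matrix
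\(T\) on \(S\), under which at most one player switches at a time. Thus the chain
moves from \(\ba\) to \(\ba^i\) with probability \(T(\ba,\ba^i)\), and with the
remaining probability it stays at \(\ba\). The matrix \(T\) includes mutation,
which is \emph{action-invariant} if each player \(i\), when chosen to update,
mutates to \(C\) and to \(D\) with the same probability \(\mu_i\leq\frac12\).

As in~\cite{foster2026}, we take \(T\) to have a unique stationary distribution
\(\rho\), its \emph{steady state}. This holds whenever all the \(\mu_i\) are
positive, since every switch then has positive probability. The quantities of
interest are
\[
    p_i=\sum_{\ba:\,a_i=C}\rho(\ba)
    \qquad\text{and}\qquad
    p_C=\frac1N\sum_{i=1}^N p_i,
\]
the probability that player \(i\) cooperates and the mean proportion of
cooperators.

\section{Extrinsic population dynamics}
\label{sec:extrinsic}

The \emph{role models} for the switch \(\ba\to\ba^i\) are the players already
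using the action which \(i\) would adopt, namely
\(\mathcal{R}=\{j:a_j\neq a_i\}\). The following
restates~\cite[Definition~1]{foster2026}.

\begin{definition}[Purely extrinsic population dynamic]
    \label{def:extrinsic}
    A population dynamic is \emph{purely extrinsic} if each switching
    probability \(T(\ba,\ba^i)\) has the following properties.
    \begin{enumerate}
        \item The only payoffs on which it depends are
        \(\pi_1(\ba),\ldots,\pi_N(\ba)\).
        \item It is non-decreasing in the payoff of each role model (strictly
        increasing for at least one, if there are any), and non-increasing in
        the payoff of every other player.
        \item The actions enter it only through the payoffs, the mutation
        probabilities and the set \(\mathcal{R}\).
    \end{enumerate}
\end{definition}

Condition (3) says that the rule does not see the names of the actions. We have
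given it in the form in which it is applied in Step~2 of the proof
of~\cite[Theorem~4]{foster2026}.

\subsection{The cooperation ceiling}

The second hypothesis, from~\cite[Definition~2]{foster2026}, concerns the rule
when all players earn the same.

\begin{definition}[Neutrally monotone population dynamic]
    \label{def:monotone}
    Let \(T^{\nd}\) be the transition matrix obtained when, in each state, all
    \(N\) payoffs are replaced by a common value. The dynamic is
    \emph{neutrally monotone} if:
    \begin{enumerate}
        \item \(T^{\nd}\) does not depend on the common values chosen.
        \item Whenever \(\ba\leq\bb\), random states
        \(\mathbf{X}\sim T^{\nd}(\ba,\cdot)\) and
        \(\mathbf{Y}\sim T^{\nd}(\bb,\cdot)\) can be drawn together so that
        \(\mathbf{X}\leq\mathbf{Y}\) almost surely.
    \end{enumerate}
\end{definition}

We can now state the theorem of Foster, Knight and Krapohl. We allow ties in
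payoff and bound each player separately, as this takes no extra work.

\begin{framed}
\begin{theorem}[Extrinsic Ceiling]
    \label{thm:ceiling}
    Consider a purely extrinsic, neutrally monotone population dynamic \(T\) on
    \(\{C,D\}^N\), with action-invariant mutation and unique steady state
    \(\rho\). Suppose that in every state each defector earns at least as much
    as each cooperator. Then \(p_i\leq\frac12\) for every player \(i\), and hence
    \(p_C\leq\frac12\).
\end{theorem}
\end{framed}

\begin{proof}
    Let \(c_i(\ba)\) be the probability that player \(i\) cooperates after one
    step from \(\ba\), that is,
    \[
        c_i(\ba)=
        \begin{cases}
            T(\ba,\ba^i)   & \text{if } a_i=D,\\
            1-T(\ba,\ba^i) & \text{if } a_i=C.
        \end{cases}
    \]
    Define \(c_i^{\nd}\) from \(T^{\nd}\) in the same way.

    \medskip
    \noindent\textit{Step 1: If \(\ba\) and \(\bb\) are disjoint, then}
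    \begin{equation}
        \label{eq:room}
        c_i(\ba)+c_i(\bb)
        \;\leq\; c_i^{\nd}(\ba)+c_i^{\nd}(\bb)
        \;\leq\; c_i^{\nd}(\ba)+c_i^{\nd}(\sigma\ba)
        \;=\;1.
    \end{equation}

    In any state, the payoffs can be made equal by weakly raising those of the
    cooperators and weakly lowering those of the defectors. By
    Definition~\ref{def:extrinsic}(2), this makes a switch to \(C\) no less
    likely and a switch to \(D\) no more likely, which gives the first
    inequality. The second is Definition~\ref{def:monotone}(2) for
    \(\bb\leq\sigma\ba\), read in coordinate \(i\). For the equality, a switch
    by player \(i\) has the same role models and the same mutation probabilities
    in \(\ba\) as in \(\sigma\ba\). By Definition~\ref{def:extrinsic}(3), it
    therefore has the same probability \(t\) in both states under \(T^{\nd}\).
    The two terms are then \(t\) and \(1-t\), in some order.

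    \medskip
    \noindent\textit{Step 2: Two copies of the population can be kept disjoint.}

    Define a Markov chain on the pairs \((\ba,\bb)\) of disjoint states as
    follows. Choose a player \(i\) uniformly at random, leave the other players
    unchanged, and reset \((a_i,b_i)\) to
    \[
        \begin{cases}
            (C,D) & \text{with probability } c_i(\ba),\\
            (D,C) & \text{with probability } c_i(\bb),\\
            (D,D) & \text{with probability } 1-c_i(\ba)-c_i(\bb).
        \end{cases}
    \]
    These are probabilities by~\eqref{eq:room}, and the new pair is again
    disjoint. The chain is finite, so it has a stationary distribution \(\nu\).

    Whatever \(\bb\) is, the first copy moves from \(\ba\) to \(\ba^i\) with
    probability \(\frac1N T(\ba,\ba^i)\), and likewise for the second copy. Both
    marginals of \(\nu\) are therefore stationary for
    \(\mathrm{Id}+\frac1N(T-\mathrm{Id})\), hence for \(T\), and so both equal
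    \(\rho\). Since no player cooperates in both copies,
    \[
        2p_i=\nu(a_i=C)+\nu(b_i=C)\leq1. \qedhere
    \]
\end{proof}

The neutral matrix appears only in the middle of~\eqref{eq:room}, through one
player and one step, so nothing needs to be known about its long-run behaviour.
Nor does the chain of pairs need to be irreducible or aperiodic, since any one of
its stationary distributions will do. The longer argument of~\cite{foster2026}
also shows, along the way, that \(\rho\) is stochastically dominated by the
neutral steady state. That comparison is not part of the theorem, and our proof
bypasses it.

\subsection{An example in the public goods game}

For a concrete dynamic, the outer inequality in~\eqref{eq:room} can be seen
directly. In the public goods game with return \(r\) and contributions
\(\alpha_i>0\), the payoffs are
\[
    \pi_i(\ba)=\frac rN\sum_{j:\,a_j=C}\alpha_j-\alpha_i\mathbf{1}_{a_i=C}.
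\]
In the Moran process a uniformly chosen player, unless they mutate, copies a
member of the population drawn in proportion to fitness. The fitness of player
\(j\) is \(1-\varepsilon+\varepsilon\pi_j(\ba)\), where \(\varepsilon>0\) is
small enough for all fitnesses to be positive. If \(s(\ba)\) denotes the
cooperators' share of the total fitness, then
\[
    c_i(\ba)=\Bigl(1-\frac1N\Bigr)\mathbf{1}_{a_i=C}
    +\frac{\mu_i+(1-2\mu_i)\,s(\ba)}{N}.
\]
The cooperators are the least fit players, so \(s(\ba)\) is at most their share
of the population. For disjoint \(\ba\) and \(\bb\) we thus have
\(s(\ba)+s(\bb)\leq1\) as well as
\(\mathbf{1}_{a_i=C}+\mathbf{1}_{b_i=C}\leq1\). It follows that
\(c_i(\ba)+c_i(\bb)\leq1\), whatever the return and the contributions.

\section{Conclusion}
\label{sec:conclusion}

We have proved the Extrinsic Ceiling theorem of~\cite{foster2026} from one
inequality and one explicit update rule. The proof gives a meaning to the
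constant \(\frac12\): under the hypotheses of the theorem, there is room among
the \(N\) players for two disjoint sets of cooperators, each distributed
according to the steady state. The possibility of a ceiling in games with \(k\)
actions is raised in~\cite{foster2026}. We have not addressed it here, but it
would be natural to ask which dynamics leave room for \(k\) such sets.

\end{document}
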